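# On the Moments Needed for Schatten Norm Estimation with Gaussian Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kong–Valiant estimator recovers the Schatten $2p$-norm of a $d\times d$ matrix $B$ from its products with $n$ random vectors. Horesh, Kalantzis, Lu and Nowicki studied its variance for Gaussian vectors. We determine how far that hypothesis can be relaxed. Fix $p\ge3$ and let $\|B\|\le1$. Consider all isotropic vectors whose marginals have $q>2$ moments, and whose normalized length has $s\ge q$ moments, bounded by a large constant. The variance is $O(d^2/n+d^p/n^p)$ throughout this class if and only if $1/q+1/\min\{s,2p\}\le1/2$. When this condition fails, no estimator that sees only the products and does not know the sketching law attains the corresponding accuracy. For $q\ge2p/(p-1)$, large $d$ and $d^{1-2/p}\le n\le d^{1-1/(p-1)}$, we find the minimax error up to constants.

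## 1. Introduction

Let $p\ge3$ be an integer, $B$ a $d\times d$ matrix and $S=B^\top B$. The Schatten $2p$-norm of $B$ satisfies $\|B\|_{2p}^{2p}=\operatorname{Tr}(S^p)$. Suppose that $B$ is seen only through $Y_i=Bw_i$, $i=1,\dots,n$, where $n\ge p$ and the $w_i$ are independent copies of a vector with $\mathbb E[ww^\top]=I_d$. With $W_{ij}=\langle Y_i,Y_j\rangle$, the statistic
$$
V_n^p=\binom np^{-1}\sum_{i_1<\dots<i_p}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_pi_1}
$$
is unbiased for $\operatorname{Tr}(S^p)$, whatever the law of $w$. Cycle estimators are due to Li, Nguyen and Woodruff [10]. Kong and Valiant [8] introduced $V_n^p$ and bounded its variance when $w$ has i.i.d. entries with a finite fourth moment. Horesh, Kalantzis, Lu and Nowicki [7] specialize to Gaussian $w$ in order to reduce the constants, and argue from nearly flat spectra that a factor $d^{p-2}$ must remain. The benchmark for the variance of $V_n^p/d$, when $\|B\|\le1$, is therefore
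$$
v=\frac1n+\frac1N,\qquad N=\frac{n^p}{d^{p-2}}.
$$

We ask how much of the Gaussian hypothesis this accuracy needs, for $V_n^p$ or for any replacement. Assume only that the marginals of $w$ have $q>2$ bounded moments and that $|w|/\sqrt d$ has $s\ge q$ bounded moments. Entries may be dependent. The exact boundary is
$$
\frac1q+\frac1{\min\{s,2p\}}\le\frac12. \tag{1}
$$
Under (1), the variance of $V_n^p/d$ is $O(v)$ (Theorem 2). In particular, $2p/(p-1)$ marginal moments suffice when the length has $2p$ moments.

Our main result, Theorem 1, is a lower bound for every estimator. For large $d$, $1\le N\le n$ and a large enough moment constant, the worst-case error is at least of order $dN^{-\theta}$. The exponent $\theta$ is explicit. It equals $1/2$ under (1) and is strictly smaller otherwise. Thus neither the order of the bound nor condition (1) can be improved over these classes. For $q\ge2p/(p-1)$ the exponent is optimal: outside (1), it is attained by damping each cycle according to the product of its vector lengths (Theorem 3). For $q<2p/(p-1)$ we prove the lower bound but not its optimality.

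Errors are measured on the scale $d\|B\|^{2p}$. The lower bounds therefore also hold for relative error, while the upper bounds give relative error when the singular values are comparable. The lower bounds concern estimators that, like $V_n^p$, use neither the $w_i$ nor their law. No result of [7] is used in the proofs.

The closest earlier lower bound is $n\gtrsim d^{1-2/p}$ for constant relative accuracy [10, 8]; see [6] for adaptive products and [15] for non-even exponents. These bounds do not involve the tails of $w$. Chu and Cortinovis [3] refine the Gaussian variance analysis. Heavy-tailed covariance estimation in operator norm [13, 1, 11] needs at least order $d$ samples for flat spectra, far more than we use. We know of no earlier moment threshold or heavy-tailed minimax rate for $\operatorname{Tr}(S^p)$. Our construction borrows moment-matching priors [9], which are applied to spectra in [15], the second-moment calculation for spiked covariances (see [2]), and random Euclidean subspaces of $\ell_q$ [5].

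## 2. Preliminaries and Notations

Fix $2<q\le s<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ depend only on $p,q,s$, and in upper bounds also on the constant $\kappa$ below.

**Definition 1.** The class $\mathcal P(q,s,\kappa)$ consists of the laws on $\mathbb R^d$ with
$$
\mathbb E[ww^\top]=I_d,\qquad \|\langle w,u\rangle\|_{L^q}\le\kappa|u|\ \text{ for all }u,\qquad \big\||w|\big\|_{L^s}\le\kappa\sqrt d .
$$
An *instance* is such a law together with a matrix $B$ with $\|B\|\le1$. An *estimator* is a possibly randomized function $T$ of $Y_1,\dots,Y_n$. The minimax error is
$$
\mathcal E(n,d)=\inf_T\ \sup_{\text{instances}}\ d^{-1}\,\|T-\operatorname{Tr}(S^p)\|_{L^2}.
$$

When $s=q$, the length condition follows from the marginal condition by Minkowski's inequality. Put $\alpha=1-2/q$ and $\beta=1-2/s$, so that $0<\alpha\le\beta<1$, and define
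$$
\theta_1=\frac{(p-1)\alpha}{1+(p-2)\alpha},\qquad
\theta_2=\frac{(p-1)\alpha+\beta}{p-(p-2)(\beta-\alpha)},\qquad
\theta=\min\{\tfrac12,\theta_1,\theta_2\}.
$$
We have $\theta_1\ge1/2$ exactly when $\alpha\ge1/p$, that is, when $q\ge2p/(p-1)$. Likewise $\theta_2\ge1/2$ exactly when $\alpha+\beta\ge1$. Hence (1) is equivalent to $\theta=1/2$.

**Example 1.** For $p=4$, the pairs $(q,s)=(4,4)$, $(3,6)$ and $(8/3,8)$ lie on the boundary of (1). The pair $(3,3)$ gives $\theta=1/3$. If $q=5/2$, then $\theta\le3/7$ however large $s$ is.

For an increasing cycle $\sigma=(\sigma_1<\dots<\sigma_p)$, let $W_\sigma=\operatorname{Tr}\prod_{i\in\sigma}Y_iY_i^\top$, with the factors in increasing order. Then $V_n^p$ is the average of the $W_\sigma$.

The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, dominates total variation, and does not increase under a common Markov kernel. Its square is subadditive over products.

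We quote two results. The first is the symmetric case of Russo's Hausdorff–Young inequality [12].

**Lemma 1.** Let $\nu$ be $\sigma$-finite, let $k\in L^2(\nu\otimes\nu)$ be real and symmetric, and let $p'=p/(p-1)$. The Schatten $p$-norm of the integral operator $K$ with kernel $k$ satisfies
$$
\|K\|_p^p\le\int\Big(\int|k(x,y)|^{p'}d\nu(y)\Big)^{p/p'}d\nu(x).
$$

The second follows from Chevet's inequality and Gaussian concentration [14, Sections 7.3 and 8.7].

**Lemma 2.** Let $G\in\mathbb R^{d\times M}$ and $g\in\mathbb R^M$ be standard Gaussian, and let $\|\cdot\|_*\le|\cdot|$ be a norm on $\mathbb R^M$. Then
$$
\mathbb E\sup_{|u|=1}\|G^\top u\|_*\le C\big(\sqrt d+\mathbb E\|g\|_*\big).
$$
Moreover, $(\mathbb E\|G\|^r)^{1/r}\le C_r(\sqrt d+\sqrt M)$ for every $r\ge1$.

## 3. Trace Lemma

As in [7], we write the product of two cycles as a single trace. Doing so in $\mathbb R^d\otimes\mathbb R^d$ removes the need for a Gaussian identity. For a random vector $U$ with $\mathbb E|U|^4<\infty$, define the positive semidefinite matrix
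$$
\Phi_U=\mathbb E[UU^\top\otimes UU^\top].
$$

**Lemma 3.** Let $(U_i,\zeta_i)$ be i.i.d., with $\|\mathbb E[UU^\top]\|\le1$ and $\zeta_i$ complex of modulus one. Put $A_i=\zeta_iU_iU_i^\top$ and $A_\sigma=\operatorname{Tr}\prod_{i\in\sigma}A_i$. The average $J$ of $A_\sigma$ over increasing $p$-cycles satisfies
$$
\mathbb E|J-\mathbb EJ|^2\le C\Big(\frac{\operatorname{Tr}\Phi_U}{n}+\frac{\operatorname{Tr}\Phi_U^p}{n^p}\Big).
$$
If $\zeta_i=1$ and $\mathbb E[UU^\top]=I$, then $\mathbb E[A_\sigma A_\tau]=\operatorname{Tr}\Phi_U^{|\sigma\cap\tau|}$.

*Proof.* The matrix $M=\mathbb EA_1$ has norm at most one, by Cauchy–Schwarz. Since both cycles are increasing,
$$
A_\sigma\overline{A_\tau}=\operatorname{Tr}\prod_{i=1}^n\Big(A_i^{\mathbf 1\{i\in\sigma\}}\otimes\overline{A_i}^{\,\mathbf 1\{i\in\tau\}}\Big).
$$
The factors are independent. Their means are $\Phi_U$ at the $j=|\sigma\cap\tau|$ common indices, and $I$, $M\otimes I$ or $I\otimes\overline M$ elsewhere. This proves the last assertion.

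For $j\ge1$, Hölder's inequality for Schatten norms gives $|\mathbb E[A_\sigma\overline{A_\tau}]|\le\operatorname{Tr}\Phi_U^j$. Subtracting $|\mathbb EJ|^2$ shows that the real part of the covariance obeys the same upper bound. Disjoint cycles are independent, and the proportion of pairs with $j$ common indices is at most $\binom pj(p/n)^j$. The variance is therefore at most $\sum_{j=1}^pp^{2j}\operatorname{Tr}(\Phi_U/n)^j$. Finally, apply $x^j\le x+x^p$ to each eigenvalue of $\Phi_U/n$. ∎

For standard Gaussian $U$, we have $\operatorname{Tr}\Phi_U=d(d+2)$, and the vectorized identity is an eigenvector with eigenvalue $d+2$. Hence, for Gaussian $w$ and $B=I$,
$$
\operatorname{Cov}(W_\sigma,W_\tau)\ge0,\qquad \operatorname{Var}(W_\sigma)\ge(d+2)^p-d^2\ge d^p. \tag{2}
$$

## 4. Structure of the Hard Distributions

The hard laws are Gaussian mixtures. Each rare component lives on its own random subspace and receives too few samples to reveal its $p$-th spectral moment. The subspaces are spread out enough to keep the $q$-th marginal moments bounded.

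For $0<\epsilon\le1$, define two probability measures on $[0,1/2]$ by
$$
\mu_\pm=\tfrac12\delta_0+2^{-p-1}\sum_{l=0}^p\binom pl\big(1\pm\epsilon(-1)^{p-l}\big)\delta_{l/(2p)}.
$$
Their difference is a $p$-th finite difference, so $\Delta_j=\int x^j\,d(\mu_+-\mu_-)$ satisfies
$$
\Delta_j=0\ \ (j<p),\qquad \Delta_p=\epsilon\,p!\,(4p)^{-p},\qquad |\Delta_j|\le\epsilon2^{-j}. \tag{3}
$$

Choose $\rho\in(0,1]$ and an integer $1\le m\le1/\rho$. Set
$$
t=(m\rho)^{-1/s},\qquad D=\lceil dt^2\rho^{2/q}\rceil,\qquad \eta=\rho t^2d/D.
$$
Throughout this section we assume $dt^2\rho^{2/q}\ge1$. Then
$$
\rho^\alpha/2\le\eta\le\rho^\alpha\le1,\qquad mD\eta=d(m\rho)^\beta\le d. \tag{4}
$$

Under the prior $\Pi_\pm$, draw independently for $j=1,\dots,m$ a standard Gaussian matrix $G_j\in\mathbb R^{d\times2D}$ and a $2D\times2D$ matrix
$$
\Lambda_j=\operatorname{diag}(1+x_{j1},\dots,1+x_{jD},1,\dots,1),\qquad x_{jl}\ \text{i.i.d. with law }\mu_\pm .
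$$
Given these matrices, let $Z$ have the law
$$
\Big(1-\frac{m\rho}2\Big)\mathcal N(0,I_d)+\frac\rho2\sum_{j=1}^m\mathcal N\Big(0,\frac{t^2}DG_j\Lambda_jG_j^\top\Big).
$$
Its covariance is
$$
\Gamma=\Big(1-\frac{m\rho}2\Big)I_d+\frac\eta{2d}\sum_{j=1}^mG_j\Lambda_jG_j^\top .
$$

### 4.1. Calculations of the Moments and of the Trace

**Lemma 4.** There are constants $C_1,\kappa_0$, depending only on $p,q,s$, such that:

(a) Under either prior, with probability at least $0.95$, we have $\frac12I\preceq\Gamma\preceq C_1I$ and the law of $\Gamma^{-1/2}Z$ lies in $\mathcal P(q,s,\kappa_0)$.

(b) Under either prior, $\operatorname{Var}(\operatorname{Tr}\Gamma^p)\le Cd$.

(c) $\mathbb E_+\operatorname{Tr}\Gamma^p-\mathbb E_-\operatorname{Tr}\Gamma^p\ge c\,\epsilon\,d\,(m\rho)^\beta\rho^{(p-1)\alpha}$.

*Proof.* (a) Let $G=[G_1,\dots,G_m]$. Clearly $\Gamma\succeq I/2$ and $\|\Gamma\|\le1+\eta\|G\|^2/d$. By Lemma 2 and (4), each fixed moment of $\|\Gamma\|$ is bounded by a constant.

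On $(\mathbb R^{2D})^m$ use the norm $\|(y_j)\|_*=(\sum_j|y_j|^q)^{1/q}$. It is dominated by the Euclidean norm, and $\mathbb E\|g\|_*\le Cm^{1/q}\sqrt D$. Given the matrices, every unit vector $u$ satisfies
$$
\|\langle Z,u\rangle\|_{L^q}\le C\big(1+\rho^{1/q}tD^{-1/2}\|G^\top u\|_*\big).
$$
By Lemma 2, the prior mean of the supremum over $u$ is at most
$$
C\big(1+\rho^{1/q}t\sqrt{d/D}+(m\rho)^{1/q}t\big).
$$
The second summand is at most one by the choice of $D$. The third equals $(m\rho)^{1/q-1/s}\le1$.

For the length, averaging over both $Z$ and the prior gives
$$
\mathbb E|Z|^s\le Cd^{s/2}(1+m\rho t^s)=2Cd^{s/2}.
$$
Three applications of Markov's inequality, together with $\|\Gamma^{-1/2}\|\le\sqrt2$, prove (a).

(b) The matrix $\Gamma$ is a multiple of $I$ plus $2mD$ independent rank-one terms, one for each column $z$ of $G$. If $0\preceq\Gamma'\preceq\Gamma$, differentiation along the segment between them gives
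$$
0\le\operatorname{Tr}\Gamma^p-\operatorname{Tr}\Gamma'^p\le p\|\Gamma\|^{p-1}\operatorname{Tr}(\Gamma-\Gamma').
$$
Deleting one term thus changes $\operatorname{Tr}\Gamma^p$ by at most $p\|\Gamma\|^{p-1}\eta|z|^2/d$, whose second moment is at most $C\eta^2$. The Efron–Stein inequality and (4) bound the variance by $CmD\eta^2\le Cd$.

(c) Given $G$, the trace $\operatorname{Tr}\Gamma^p$ is a polynomial of total degree $p$ in the independent variables $x_{jl}$. By (3), every monomial other than the pure powers $x_{jl}^p$ has the same mean under both priors. The coefficient of $x_{jl}^p$ is $(\eta|z|^2/2d)^p$, where $z$ is the corresponding column. Its mean is at least $(\eta/2)^p$. The difference in (c) is therefore at least $mD(\eta/2)^p\Delta_p$, and (3) and (4) finish the proof. ∎

### 4.2. Calculations of the Hellinger Distance

Let $Q_\pm^k$ be the law, under $\Pi_\pm$, of the Gram matrix of $k$ vectors that are i.i.d. $\mathcal N(0,\Lambda_1)$ given $\Lambda_1$.

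**Lemma 5.** If $\epsilon D\ge1$, then $h^2(Q_+^k,Q_-^k)\le C\epsilon^2k^p/D^{p-2}$ for all $k\ge0$.

*Proof.* The case $k=0$ is trivial, and the case $k>D$ follows from $h^2\le2$. Let $1\le k\le D$. The Gram matrix is $\sum_{l=1}^{2D}(\Lambda_1)_{ll}\,g_lg_l^\top$ with independent $g_l\sim\mathcal N(0,I_k)$. We change the laws of its $D$ random weights from $\mu_-$ to $\mu_+$ one at a time.

In one step, the matrix has the form
$$
(1+x)gg^\top+\sum_{l=D+1}^{2D}g_lg_l^\top
$$
plus an independent matrix whose law does not change. The displayed matrix has the law of the Gram matrix of $k$ samples from $\mathcal N(0,I_{D+1}+xuu^\top)$, for any unit vector $u$. Take $u$ uniform on the sphere. Let $L_x$ be the likelihood ratio of these samples with respect to standard Gaussian samples, averaged over $u$.

Write $\mathbb E_0$ for the standard Gaussian expectation and $(\cdot)_j$ for the rising factorial. A Gaussian integral gives, with $u,u'$ independent,
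$$
\mathbb E_0[L_xL_{x'}]=\mathbb E\big(1-xx'\langle u,u'\rangle^2\big)^{-k/2}=\sum_{j\ge0}c_j(xx')^j,\qquad
c_j=\frac{(k/2)_j\,(1/2)_j}{j!\,((D+1)/2)_j}.
$$
Since $(1/2)_j\le j!$ and $k\le D$, for $j\ge p$ we have
$$
c_j\le\prod_{i=0}^{p-1}\frac{k+2i}{D+1+2i}\le\Big(\frac{2pk}D\Big)^p .
$$

Put $L_\pm=\int L_x\,d\mu_\pm(x)$. Both measures give mass at least $1/2$ to $x=0$, where $L_0=1$. Hence $L_\pm\ge1/2$. By (3), the squared distance of one step is at most
$$
\mathbb E_0\frac{(L_+-L_-)^2}{(\sqrt{L_+}+\sqrt{L_-})^2}\le\frac12\sum_{j\ge p}c_j\Delta_j^2\le C\epsilon^2\Big(\frac kD\Big)^p .
$$
The triangle inequality over the $D$ steps multiplies this bound by $D^2$. ∎

Let $P_\pm$ be the law of $n$ conditionally independent copies of $Z$, averaged over $\Pi_\pm$.

**Lemma 6.** If $\epsilon D\ge1$ and $n\rho\ge1$, then
$$
h^2(P_+,P_-)\le C\epsilon^2N\,(m\rho)^{1+(p-2)(1-\beta)}\,\rho^{1+(p-2)\alpha}.
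$$

*Proof.* Reveal the mixture component of each sample. This can only increase the distance, and the labels have the same law under both priors. Given the labels, the groups of samples are independent, and the group drawn from $\mathcal N(0,I_d)$ carries no information.

If component $j$ has $k_j$ samples, they form the matrix $tD^{-1/2}G_jF_j$, where $F_j$ has $k_j$ independent $\mathcal N(0,\Lambda_j)$ columns. Given $F_j$, the rows of $G_jF_j$ are i.i.d. $\mathcal N(0,F_j^\top F_j)$. So this group is obtained from $F_j^\top F_j\sim Q_\pm^{k_j}$ by a kernel that does not depend on the prior.

The count $k_j$ is binomial with parameters $n$ and $\rho/2$. Since $n\rho\ge1$, we have $\mathbb Ek_j^p\le C(n\rho)^p$. Subadditivity and Lemma 5 give
$$
h^2(P_+,P_-)\le C\epsilon^2m(n\rho)^p/D^{p-2}.
$$
Now substitute $D\ge d(m\rho)^{\beta-1}\rho^{1-\alpha}$. ∎

## 5. Main Results

### 5.1. A Lower Bound for Every Estimator

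The condition $1\le N\le n$ below means $d^{1-2/p}\le n\le d^{1-1/(p-1)}$. In this range the term $d^{p-2}/n^p$ is at most one and dominates $v$.

**Theorem 1 (Lower bound).** Let $p\ge3$ and $2<q\le s<\infty$. There are $c,d_0,\kappa_0>0$, depending only on $p,q,s$, such that the following holds for $\kappa\ge\kappa_0$, $d\ge d_0$ and $1\le N\le n$. For every estimator $T$ there is an instance, with all singular values of $B$ in $[c,1]$, for which
$$
\mathbb P\big(|T-\operatorname{Tr}(S^p)|\ge c\,d\,N^{-\theta}\big)\ge\tfrac14 .
$$

*Proof.* Let $c_0>0$ be a small constant. Choose the parameters of Section 4 from a row whose first entry equals $\theta$:

| Exponent | $m$ | $\rho$ | $\epsilon$ |
|---|---|---|---|
| $1/2$ | $1$ | $1$ | $c_0N^{-1/2}$ |
| $\theta_1$ | $\lfloor N^{1/(1+(p-2)\alpha)}\rfloor$ | $1/m$ | $c_0$ |
| $\theta_2$ | $1$ | $N^{-1/(p-(p-2)(\beta-\alpha))}$ | $c_0$ |

The second row uses many low-dimensional components with vectors of ordinary length. The third uses one rare component with long vectors.

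In each row $\rho\ge1/N\ge1/n$. Hence $n\rho\ge1$ and
$$
dt^2\rho^{2/q}\ge d/n\ge d^{1/(p-1)}.
$$
Also $\epsilon D\ge1$ for large $d$; in the first row this uses $D=d$ and $N\le d$. So Lemmas 4 and 6 apply. Lemma 6 gives $h^2(P_+,P_-)\le Cc_0^2$ in each row. Fix $c_0$ so that the total variation distance is at most $0.1$.

Define $\delta$ by $4\delta=\mathbb E_+\operatorname{Tr}\Gamma^p-\mathbb E_-\operatorname{Tr}\Gamma^p$. By Lemma 4(c),
$$
\delta\ge c\,dN^{-\theta}\ge c\,d/\sqrt n\ge c\,d^{\frac12+\frac1{2(p-1)}} .
$$
By Lemma 4(b) and Chebyshev's inequality, for large $d$ the trace $\operatorname{Tr}\Gamma^p$ is within $\delta$ of its prior mean with probability at least $0.95$.

On the event of Lemma 4(a), the pair $w=\Gamma^{-1/2}Z$, $B=(\Gamma/C_1)^{1/2}$ is an instance with singular values in $[(2C_1)^{-1/2},1]$. It has $Y=Z/\sqrt{C_1}$ and $\operatorname{Tr}(S^p)=C_1^{-p}\operatorname{Tr}\Gamma^p$.

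Suppose that on every such instance, $T$ had error less than $\delta/C_1^p$ with probability greater than $3/4$. Test $P_+$ against $P_-$ by comparing $C_1^pT$ with the midpoint of the two prior means. Each error probability would be at most $0.05+0.05+0.25$, so their sum would be at most $0.7$. The total variation bound forces the sum to be at least $0.9$, a contradiction. ∎

### 5.2. Matching Bounds on the Variance and the Error

Let
$$
R=(1+|Y|^2/d)^{s/2},\qquad \gamma=\max\{0,1-\alpha-\beta\},\qquad a=\alpha+\frac{\beta-\alpha}p .
$$
Write $R_i$ for the value of $R$ at $Y_i$. The upper bounds rest on the next lemma, which is proved at the end of the section.

**Lemma 7.** Let $q\ge2p/(p-1)$, and put $U=R^{-\gamma/4}Y$ and $M_z=\mathbb E[R^zYY^\top]$. For every instance,
$$
\operatorname{Tr}\Phi_U\le Cd^2,\qquad \operatorname{Tr}\Phi_U^p\le Cd^p,\qquad |\operatorname{Tr}M_z^p|\le Cd\quad\text{whenever }\operatorname{Re}z=a .
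$$

**Theorem 2 (The threshold).** Let $p\ge3$, $2<q\le s<\infty$ and $\kappa\ge\kappa_0$. The following are equivalent, with constants independent of $d$ and $n\ge p$.

(i) Condition (1) holds.

(ii) $\operatorname{Var}(V_n^p)\le Cd^2v$ for every instance.

(iii) Some estimator has error at most $Cd\sqrt v$ with probability at least $4/5$ on every instance.

*Proof.* Under (i) we have $q\ge2p/(p-1)$ and $\gamma=0$, so $U=Y$. Lemmas 3 and 7 then give (ii). Chebyshev's inequality shows that (ii) implies (iii).

If (i) fails, then $\theta<1/2$. Take $n=\lfloor d^{1-1/(p-1)}\rfloor$ and let $d\to\infty$. Then $N\le n$ and $N\to\infty$, so $N^{-\theta}/\sqrt v\to\infty$. Theorem 1 rules out (iii). ∎

Outside (1) we damp the cycles. For $\lambda>0$ define
$$
\widehat V_\lambda=\binom np^{-1}\sum_\sigma\frac{W_\sigma}{1+R_\sigma/\lambda},\qquad R_\sigma=\prod_{i\in\sigma}R_i .
$$

**Theorem 3 (The optimal rate).** Let $p\ge3$ and $2p/(p-1)\le q\le s<\infty$. If (1) fails and $\lambda=v^{-1/(2a+\gamma)}$, then for all $n\ge p$ and every instance,
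$$
\|\widehat V_\lambda-\operatorname{Tr}(S^p)\|_{L^2}\le Cd\,v^{\theta_2}.
$$
Whether or not (1) holds, $\mathcal E(n,d)\asymp N^{-\theta}$ for $\kappa\ge\kappa_0$, $d\ge d_0$ and $1\le N\le n$.

*Proof.* Suppose (1) fails, so that $\gamma=1-\alpha-\beta\in(0,1)$. For $0<r<1$, the function $u\mapsto e^{(1-r)u}/(1+e^u)$ is a Schwartz function. Fourier inversion therefore gives an integrable $\psi_r$ with
$$
\frac x{1+x}=\int_{\mathbb R}x^{r+\mathrm i\xi}\psi_r(\xi)\,d\xi\qquad(x>0). \tag{5}
$$

For the bias, use (5) with $r=a$. Independence gives $\mathbb E[W_\sigma R_\sigma^z]=\operatorname{Tr}M_z^p$, and so
$$
\operatorname{Tr}(S^p)-\mathbb E\widehat V_\lambda=\int\lambda^{-a-\mathrm i\xi}\operatorname{Tr}\big(M_{a+\mathrm i\xi}^p\big)\psi_a(\xi)\,d\xi .
$$
Fubini's theorem applies because $|W_\sigma|R_\sigma^a\le\prod_{i\in\sigma}|Y_i|^2R_i^a\le d^pR_\sigma$, which is integrable. By Lemma 7, the bias is at most $Cd\lambda^{-a}$ in absolute value.

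For the variance, divide (5) by $x$ and take $r=1-\gamma/2$. Then
$$
\widehat V_\lambda=\int\lambda^{\gamma/2-\mathrm i\xi}J_\xi\,\psi_r(\xi)\,d\xi,
$$
where $J_\xi$ is the statistic of Lemma 3 with $U_j=R_j^{-\gamma/4}Y_j$ and $\zeta_j=R_j^{\mathrm i\xi}$. Since $R\ge1$, we have $\|\mathbb E[UU^\top]\|\le1$. Minkowski's inequality and Lemmas 3 and 7 bound the standard deviation of $\widehat V_\lambda$ by $C\lambda^{\gamma/2}d\sqrt v$.

With the stated $\lambda$, both bounds equal $Cdv^{a/(2a+\gamma)}$. Since $2a+\gamma=1-(1-2/p)(\beta-\alpha)$, this exponent is $\theta_2$. The last assertion follows by combining this with Theorems 1 and 2, because $\theta_1\ge1/2$ and $v\le2/N$. ∎

When only marginal moments are assumed, the rate takes a simple form for all $n\ge d^{1-2/p}$.

**Corollary 1.** Let $p\ge3$ and $2p/(p-1)\le q=s\le4$. For $\kappa$ and $d$ large enough and all $n\ge d^{1-2/p}$,
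$$
\mathcal E(n,d)\asymp\Big(\frac1n+\frac{d^{p-2}}{n^p}\Big)^{1-2/q}.
$$

*Proof.* Here $\theta=\theta_2=\alpha$, so only the lower bound for $N>n$ remains. We use the usual two-point argument for heavy-tailed means [4]. Let $g$ be standard Gaussian. Compare $Y=g/\sqrt2$ with $Y=\chi g/\sqrt2$, where $\chi>0$ is independent of $g$, and $\chi^2$ equals $1+(10n)^{2/q}$ with probability $1/(10n)$ and $1$ otherwise.

Both laws come from instances in which $B$ is a multiple of $I$. The two samples can be coupled to agree with probability at least $0.9$. Their values of $\operatorname{Tr}(S^p)$ differ by at least $2^{-p}d(10n)^{-\alpha}$. Hence $\mathcal E(n,d)\ge cn^{-\alpha}$. ∎

**Example 2.** The undamped estimator loses a power of $d$, even in probability. Let $q=s<4$, $B=I$ and $w=\chi g$, with $\chi>0$ independent of $g$. Let $\chi^2=n^{2/q}/2$ with probability $1/n$, and otherwise let it take the value that makes $\mathbb E\chi^2=1$. This law lies in $\mathcal P(q,q,C)$.

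With probability at least $c$, at least $p$ of the $\chi_i^2$ equal $n^{2/q}/2$. Given such values, (2) shows that $V_n^p$ has variance at least $cd^pn^{-2p\alpha}$. Conditionally, $V_n^p-d$ is a polynomial of degree $2p$ in Gaussian variables. Hypercontractivity and the Paley–Zygmund inequality therefore give
$$
\mathbb P\big(|V_n^p-d|\ge cd^{p/2}n^{-p\alpha}\big)\ge c .
$$
For $p=4$ and $q=3$, uniform consistency of $V_n^p/d$ thus requires $n\gg d^{3/4}$. By Theorem 3, $n\gg d^{1/2}$ suffices for $\widehat V_\lambda/d$.

*Proof of Lemma 7.* We have $R\ge1$, $\mathbb ER\le C$ and $|Y|^2\le dR^{1-\beta}$. For $0\le y\le\alpha$ and $1/r=1-\alpha+y$, Hölder's inequality gives
$$
\big\|\langle Y,u\rangle^2R^y\big\|_{L^r}\le\kappa^2|u|^2(\mathbb ER)^y\le C|u|^2. \tag{6}
$$

*First bound.* Since $2-2\beta-\gamma\le1+\alpha-\beta\le1$,
$$
\operatorname{Tr}\Phi_U=\mathbb E|U|^4\le d^2\,\mathbb ER^{2-2\beta-\gamma}\le Cd^2 .
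$$

*Second bound.* We change the density before applying Lemma 1. Define $b$ by
$$
b\Big(\frac12-\frac1p\Big)=\frac\gamma2+\alpha-\frac1p .
$$
Let $P$ be the law of $Y$, and set
$$
d\nu=R^b\,dP,\qquad k(x,y)=\langle x,y\rangle^2\big(R(x)R(y)\big)^{-(\gamma+b)/2}.
$$
The kernel is square integrable, because $k(x,y)^2\le k(x,x)k(y,y)$ and $\int k(x,x)\,d\nu=\mathbb E|U|^4$. The powers $R^b$ cancel around a cycle. With $U_{p+1}=U_1$, this gives
$$
\operatorname{Tr}\Phi_U^p=\mathbb E\prod_{i=1}^p\langle U_i,U_{i+1}\rangle^2=\operatorname{Tr}K^p\le\|K\|_p^p .
$$
The hypothesis on $q$ says that $\alpha\ge1/p$. So (6) applies with $y=\alpha-1/p$ and $r=p'$, and
$$
\Big(\int k(x,\cdot)^{p'}d\nu\Big)^{1/p'}=R(x)^{-(\gamma+b)/2}\big\|\langle x,Y\rangle^2R^{\alpha-1/p}\big\|_{L^{p'}}\le Cd\,R(x)^{1-\beta-(\gamma+b)/2}.
$$
Lemma 1 now yields
$$
\operatorname{Tr}\Phi_U^p\le Cd^p\,\mathbb ER^{\,p(1-\beta-(\gamma+b)/2)+b}=Cd^p\,\mathbb ER^{\,1+p(1-\alpha-\beta-\gamma)}\le Cd^p .
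$$

*Third bound.* Inequality (6) with $y=\alpha$ gives $\|M_\alpha\|\le C$. Also $\operatorname{Tr}M_\beta\le d\,\mathbb ER\le Cd$. Since $a=(1-1/p)\alpha+\beta/p$, Hölder's inequality gives, for each unit vector $u$,
$$
(u^\top M_au)^p\le(u^\top M_\alpha u)^{p-1}\,u^\top M_\beta u .
$$
Summing over an orthonormal eigenbasis of $M_a$ shows that $\operatorname{Tr}M_a^p\le Cd$.

If $\operatorname{Re}z=a$, Cauchy–Schwarz gives $|x^*M_zy|^2\le(x^*M_ax)(y^*M_ay)$ for all complex vectors $x,y$. Thus $M_z=M_a^{1/2}HM_a^{1/2}$ for some $H$ with $\|H\|\le1$, and
$$
|\operatorname{Tr}M_z^p|=|\operatorname{Tr}(HM_a)^p|\le\operatorname{Tr}M_a^p\le Cd .\qquad∎
$$
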